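# A Short Convergence Proof for a Smoothing-Type Algorithm for Monotone Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Huang showed that their smoothing-type algorithm for the weighted complementarity problem has bounded iterates, all of whose accumulation points are solutions, provided that the function is monotone and continuously differentiable and a solution exists. We give a short, self-contained proof of this theorem under the same assumptions. In the variables $x+y$ and $x-y$, boundedness follows from the triangle inequality and a difference of two squares, with an explicit bound. A continuity argument for the line search then identifies the accumulation points.

**Keywords:** Weighted complementarity problem, monotone function, smoothing-type algorithm, global convergence.

## 1. Introduction

Let $w\in\mathbb R^n$ be nonnegative and let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The **weighted complementarity problem** asks for $x,y\in\mathbb R^n$ with

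$$
(x,y)\ge 0,\qquad y=f(x),\qquad x_iy_i=w_i\quad(i=1,\dots,n). \tag{1}
$$

The function $f$, and with it the problem, is called monotone if $(a-b)^\top[f(a)-f(b)]\ge0$ for all $a,b\in\mathbb R^n$. The model goes back to Potra [1], who used it to compute market equilibria. The case $w=0$ is the nonlinear complementarity problem (NCP).

Smoothing-type algorithms apply Newton's method to a smooth approximation of (1) while driving the smoothing parameter to zero. Their analysis often requires a bounded solution set, but several results avoid this hypothesis. Sun [2] obtained bounded iterates for a regularization Newton method on solvable, monotone, Lipschitz NCPs. Huang [3] proved global convergence of a smoothing algorithm on solvable monotone NCPs. Jiang and Huang [4] extended Huang's framework to (1), using a weighted form of the smoothing function of [5]. They present their proof as a simplification of the one in [3], and it is the simplest earlier proof of their theorem that we know. Tang and Zhang [6] study a different, nonmonotone smoothing method for weighted problems, and prove convergence of its whole sequence under assumptions additional to solvability.

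This paper gives a simpler proof of [4, Theorem 1], with the algorithm and hypotheses unchanged. We regard the square root in the smoothing function as the length of a vector in $\mathbb R^3$. The triangle inequality then compares an iterate with a solution, and the weights cancel. Monotonicity is used only through

$$
\xi^\top\eta\ge0\quad\Longrightarrow\quad\|\xi-\eta\|\le\|\xi+\eta\|. \tag{2}
$$

We also prove every property of the algorithm that we need, whereas [4] refers for these to similar arguments in [3, 5].

Two of our tools are classical. The use of sums and differences in (2) is Minty's device [7], and it also underlies the modulus method for linear complementarity problems [8]. The argument that a locally uniform decrease excludes an accumulation point is standard for descent methods; see Polak [9]. No result of any cited work is assumed.

Section 2 recalls the algorithm and establishes its basic properties. Section 3 proves the theorem and compares the proof with that of [4]. Section 4 concludes.

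All norms are Euclidean. We write $z=(\mu,x,y)$ and $z^k=(\mu_k,x^k,y^k)$ for points of $\mathbb R^{1+2n}$, and $e^0=(1,0,\dots,0)\in\mathbb R^{1+2n}$.

## 2. The Smoothing-Type Algorithm

For $\mu\ge0$ and $a\in\mathbb R^n$, define $g(\mu,a)\in\mathbb R^n$ by

$$
g_i(\mu,a):=\sqrt{a_i^2+4w_i+4\mu}=\big\|(a_i,\,2\sqrt{w_i},\,2\sqrt\mu)\big\|.
$$

**Lemma 1.** *Let $\mu\ge0$ and $x,y,a,b\in\mathbb R^n$.*

*(a) $x+y=g(0,x-y)$ if and only if $(x,y)\ge0$ and $x_iy_i=w_i$ for all $i$.*

*(b) $\|g(\mu,a)-g(0,b)\|^2\le\|a-b\|^2+4n\mu$.*

**Proof.** (a) By squaring, the equation says that $x_i+y_i\ge0$ and $x_iy_i=w_i$ for all $i$. Two reals have nonnegative sum and product exactly when both are nonnegative.

(b) The triangle inequality in $\mathbb R^3$ gives $|g_i(\mu,a)-g_i(0,b)|\le\|(a_i-b_i,\,0,\,2\sqrt\mu)\|$. Square and sum over $i$. ∎

In this notation, the map used in [4] is

$$
H(z):=\begin{pmatrix}\mu\\ y-f(x)\\ \Phi(z)\end{pmatrix},\qquad
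\Phi(z):=(1+\mu)(x+y)-g\big(\mu,(1-\mu)(x-y)\big). \tag{3}
$$

It is continuous for $\mu\ge0$ and continuously differentiable for $\mu>0$. By Lemma 1(a), its zeros are the points $(0,x,y)$ for which $(x,y)$ solves (1).

**Algorithm 1** (Jiang and Huang [4]). Fix $\delta,\sigma\in(0,1)$, a point $z^0$ with $\mu_0>0$, and $\beta>1$ with $\|H(z^0)\|\le\beta\mu_0$. For $k=0,1,\dots$, carry out the following steps at $z=z^k$.

*Step 1.* Terminate if $H(z)=0$.

*Step 2.* Compute the solution $\Delta(z)$ of

$$
H(z)+H'(z)\Delta(z)=\beta^{-1}\|H(z)\|\,e^0. \tag{4}
$$

*Step 3.* Take for $\lambda_k$ the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ satisfying

$$
\|H(z+\lambda\Delta(z))\|\le[1-\sigma(1-1/\beta)\lambda]\,\|H(z)\|. \tag{5}
$$

*Step 4.* Put $z^{k+1}:=z+\lambda_k\Delta(z)$.

By the first row of (4), the $\mu$-component of $z+\lambda\Delta(z)$ is

$$
(1-\lambda)\mu+\lambda\|H(z)\|/\beta. \tag{6}
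$$

Since $\|H(z)\|\ge\mu$, this is positive whenever $\mu>0$ and $0\le\lambda\le1$.

**Lemma 2.** *Let $f$ be monotone and continuously differentiable.*

*(a) $H'(z)$ is nonsingular whenever $\mu>0$.*

*(b) For each $\bar z=(\bar\mu,\bar x,\bar y)$ with $\bar\mu>0$, there is one $\lambda\in\{1,\delta,\delta^2,\dots\}$ that satisfies (5) for all $z$ near $\bar z$.*

*(c) Algorithm 1 generates an infinite sequence, and for all $k$,*

$$
0<\mu_{k+1}\le\mu_k,\qquad \|H(z^k)\|\le\beta\mu_k .
$$

**Proof.** (a) Let $H'(z)(\nu,\xi,\eta)=0$. The first two blocks give $\nu=0$ and $\eta=f'(x)\xi$, so

$$
\xi^\top\eta=\lim_{t\downarrow0}t^{-1}\xi^\top[f(x+t\xi)-f(x)]\ge0.
$$

The Jacobian of $g(\mu,\cdot)$ is diagonal with entries in $[-1,1]$. Hence the third block and (2) give

$$
(1+\mu)\|\xi+\eta\|\le|1-\mu|\,\|\xi-\eta\|\le|1-\mu|\,\|\xi+\eta\|.
$$

As $|1-\mu|<1+\mu$, we get $\xi+\eta=0$, and then $\xi-\eta=0$ by (2).

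(b) By (4), as $\lambda\downarrow0$,

$$
\begin{aligned}
\|H(\bar z+\lambda\Delta(\bar z))\|
&=\big\|(1-\lambda)H(\bar z)+\lambda\beta^{-1}\|H(\bar z)\|e^0\big\|+o(\lambda)\\
&\le[1-(1-1/\beta)\lambda]\,\|H(\bar z)\|+o(\lambda).
\end{aligned}
$$

Since $\sigma<1<\beta$ and $H(\bar z)\ne0$, some $\lambda=\delta^j$ satisfies (5) strictly at $\bar z$. By (a), $\Delta$ is continuous, so the same $\lambda$ satisfies (5) near $\bar z$.

(c) Suppose that $\mu_k>0$ and $\|H(z^k)\|\le\beta\mu_k$, as holds for $k=0$. Then $H(z^k)\neq0$, and $z^{k+1}$ exists by (a) and (b). By (6), $\beta\mu_{k+1}$ is positive and lies between $\|H(z^k)\|$ and $\beta\mu_k$. With (5), this gives

$$
\|H(z^{k+1})\|\le\|H(z^k)\|\le\beta\mu_{k+1}\le\beta\mu_k,
$$

which completes the induction. ∎

## 3. Global Convergence

We now prove the theorem of Jiang and Huang.

**Theorem 1.** *Let $w\ge0$, let $f$ be monotone and continuously differentiable, and assume that (1) has a solution. Then the sequence $\{z^k\}$ of Algorithm 1 is bounded, and each accumulation point of $\{(x^k,y^k)\}$ solves (1).*

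**Proof.** *First, we bound the iterates.* Fix a solution $(x^*,y^*)$ and let $z=(\mu,x,y)$ be any iterate. By Lemma 2(c), $0<\mu\le\mu_0$, and both $u:=y-f(x)$ and $\Phi(z)$ have norm at most $\beta\mu$. Put

$$
s:=x+y,\quad d:=x-y,\quad s^*:=x^*+y^*,\quad d^*:=x^*-y^*,\quad r:=\|s-s^*\|.
$$

For $\xi=x-x^*$ and $\eta=f(x)-f(x^*)$, inequality (2) reads $\|d-d^*+u\|\le\|s-s^*-u\|$. Therefore

$$
\|d-d^*\|\le r+2\beta\mu, \tag{7}
$$

and it suffices to bound $r$.

We have $g(\mu,(1-\mu)d)=(1+\mu)s-\Phi(z)$ by (3), and $g(0,d^*)=s^*$ by Lemma 1(a). So Lemma 1(b) gives

$$
\big\|(1+\mu)(s-s^*)+\mu s^*-\Phi(z)\big\|^2\le\big\|(1-\mu)(d-d^*)-\mu d^*\big\|^2+4n\mu. \tag{8}
$$

Let $C:=\|s^*\|+\|d^*\|+2\beta(1+\mu_0)$, which does not depend on the iterate. The norm on the left of (8) is at least $(1+\mu)r-C\mu$. By (7), the norm on the right is at most $|1-\mu|r+C\mu$. If $r\ge C$, the first of these bounds is nonnegative, and hence

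$$
4n\mu\ \ge\ \big[(1+\mu)r-C\mu\big]^2-\big[|1-\mu|r+C\mu\big]^2\ =\ 4\mu\,r\,\big(r-C\max\{1,\mu\}\big).
$$

Cancelling $4\mu$, we obtain

$$
r\le C\max\{1,\mu_0\}+\sqrt n. \tag{9}
$$

This also holds if $r<C$. Thus $\{z^k\}$ is bounded.

*Second, we identify the accumulation points.* Let $(\bar x,\bar y)$ be one. The sequence $\{\mu_k\}$ decreases to a limit $\bar\mu\ge0$, so $\bar z:=(\bar\mu,\bar x,\bar y)$ is an accumulation point of $\{z^k\}$.

Suppose that $\bar\mu>0$. Lemma 2(b) gives a fixed $\lambda>0$ with $\lambda_k\ge\lambda$ for infinitely many $k$. At each such step, the nonincreasing sequence $\{\|H(z^k)\|\}$ is multiplied by at most $1-\sigma(1-1/\beta)\lambda<1$. It therefore tends to zero, contradicting $\|H(z^k)\|\ge\mu_k\ge\bar\mu$.

Hence $\bar\mu=0$. Passing to the limit in $\|H(z^k)\|\le\beta\mu_k$ along a subsequence gives $H(\bar z)=0$, so $(\bar x,\bar y)$ solves (1). ∎

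The proof shares with [4], which credits the idea to [3], the plan of comparing a point satisfying $\|H(z)\|\le\beta\mu$ with a fixed solution. Indeed, for the shifted vectors $p=x+\mu y-\Phi(z)/2$ and $q=\mu x+y-\Phi(z)/2$, polarization turns (8) into $(p-x^*)^\top(q-y^*)\le n\mu$, the estimate underlying the proof in [4]. The simplifications are in how this estimate is obtained and used, and in what else is needed.

1. **Obtaining the estimate.** The route in [4] constructs shifted vectors and shows that they are positive with $p_iq_i=w_i+\mu$. It then needs $p^\top y^*+q^\top x^*\ge2\sum_i w_i$, an arithmetic–geometric mean step left implicit there. Here the triangle inequality replaces all of these steps.

2. **Using the estimate.** In [4] the product is expanded into four inner products. One of them requires a second application of monotonicity, at an auxiliary sequence of points, and the resulting bound involves the values of $f$ along that sequence. Here the perturbation acts on $s$ and $d$ by the scalars $1+\mu$ and $1-\mu$, so one difference of squares suffices. The bound (9) depends only on $n$, $\beta$, $\mu_0$ and the chosen solution.

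3. **Passing to the limit.** The proof in [4] starts from $H(z^k)\to0$, which is part (e) of its Lemma 2 and whose proof is deferred to two lemmas of [3]. That result is not needed here. Lemma 2(b) both makes the line search finite and excludes $\bar\mu>0$.

## 4. Conclusions

For solvable weighted complementarity problems with a monotone, continuously differentiable function, we have proved the global convergence of the Jiang–Huang algorithm from first principles. The gap between $1+\mu$ and $|1-\mu|$ accounts for both the nonsingularity of the Newton system and the boundedness of the iterates. Zero weights, unbounded solution sets and values $\mu_0\ge1$ need no separate treatment.
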